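\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Network Consensus by Secret Sharing: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus protocol of Zhang, Ohlson Timoudas and Dahleh, each agent hides its state in a polynomial, and neighbors exchange one randomly selected share per round. We give a short, self-contained proof of both of their main theorems. The setting is theirs: a connected undirected graph of maximal degree $d_{\max}$, a step size in $(0,1)$, $M\ge 2d_{\max}-1$ channels with distinct keys, and privacy degrees smaller than $M$. Privacy refers to the messages that an agent sends in one round. The agents reach consensus almost surely, and the limit is the initial average when their privacy degrees coincide. The convergence proof consists of one telescoping sum and one conserved vector, and it treats equal and unequal degrees at once.
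\end{abstract}

\section{Introduction}

Agents in a network often need to agree on a value while keeping their own data from their neighbors. \textit{Secret sharing} \cite{shamir} is a natural tool for this task. A few shares leave a state undetermined, which gives \textit{privacy}. Sufficiently many shares recover it, which gives \textit{reliability} when a node fails.

Zhang, Ohlson Timoudas and Dahleh applied this idea in \cite{zod20} by averaging the shares channel by channel. In \cite{zod21} they added a least-squares step that returns each agent's shares to a polynomial of its own prescribed degree. The main results there are almost sure average consensus for a common degree \cite[Thm.~6]{zod21} and almost sure consensus for individual degrees \cite[Thm.~7]{zod21}.

The only earlier proof of these results known to us is the one in \cite{zod21}. It aims to show that the distance to the limit contracts in mean square. To this end it computes two moments of the random channel Laplacians, applies the Courant--Fischer and Gershgorin theorems, and invokes a stochastic invariance principle. Individual degrees receive a second analysis, with a permutation of the stacked coordinates and an orthogonal splitting of the error space.

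In this paper we prove both theorems without a contraction estimate. Each exchange lowers the sum of the squares of all shares by a fixed multiple of the squared difference exchanged. These losses have a finite total, so the differences between agents tend to zero. To locate the limit, we look at an agent of \emph{least} degree. Its projection of the network average never changes, and it forces the limit to be that vector. No Laplacians, eigenvalues, invariance principles or martingale theorems are needed. The argument also avoids a step of \cite{zod21} that needs further justification (Remark~\ref{rem:gap}).

Both ingredients have precedents. The decrease of a sum of squares under averaging is standard for gossip and distributed averaging \cite{boyd,noot}. Nedi\'c, Ozdaglar and Parrilo \cite{nop} telescope such a sum to control the projection errors in constrained consensus, and then obtain agreement from transition matrices. Shi, Anderson and Helmke \cite{sah} show, for continuous-time projection flows on balanced graphs, that the limit is the average of the initial values projected onto the common solution set. Projection consensus on random graphs is studied in \cite{yi}. In \cite{nop,sah,yi} a link acts on a whole vector, whereas here it acts on one random coordinate. The general theory of paracontractions \cite{ekn} is also related. Our contribution is to see that the two elementary ideas suffice for this protocol, and we use no result of these works.

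Sections~\ref{sec:pre} and~\ref{sec:problem} fix the background and the problem. Section~\ref{sec:alg} recalls the protocol, proves its handshake and privacy properties, and states the theorems. Section~\ref{sec:conv} contains the convergence proof. An example and closing comments follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\textbf{Notations:} We write $\mathbb N=\{0,1,\dots\}$ and $[M]=\{1,\dots,M\}$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm.

\section{Preliminary}\label{sec:pre}

The network is a simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=[N]$ and $N\ge2$. Agent $i$ has neighbor set $\mathcal N_i$, and $d_{\max}=\max_i|\mathcal N_i|$. Two edges are \textit{adjacent} when they share an endpoint. Sums over $\mathcal E$ count each edge once.

Shamir's scheme \cite{shamir} stores a secret as the constant term of a polynomial $f$. The shares are the values of $f$ at distinct nonzero keys $s_1,\dots,s_M$. If $K\subset[M]$ and $|K|>\deg f$, Lagrange interpolation gives
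\begin{equation}\label{eq:lagrange}
f(0)=\sum_{k\in K}f(s_k)\prod_{n\in K\setminus\{k\}}\frac{s_n}{s_n-s_k}.
\end{equation}
The choice $K=[M]$ defines a linear functional $\Lambda$ on $\mathbb R^M$ that maps $(f(s_1),\dots,f(s_M))$ to $f(0)$ whenever $\deg f<M$.

\section{Problem Formulation}\label{sec:problem}

Agent $i$ has a state $x_i(t)\in\mathbb R$ at time $t\in\mathbb N$. Vector states are handled one coordinate at a time. The agent computes its messages from its state and some private coefficients.

\subsection{Privacy degree}

A collection of agent $i$'s messages \textit{does not disclose} its state if every real value of the state produces these same messages for suitable private coefficients. This is the sense in which the term is used in the proof of \cite[Lem.~5]{zod21}; see also Remark~\ref{rem:privacy}.

\begin{definition}[\textbf{Exact privacy degree}]\label{def:privacy}
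An algorithm has exact privacy degree $p\in\mathbb N^N$ if, for all $i$, $t$ and $\mathcal I\subset\mathcal N_i$, the messages sent by $i$ to $\mathcal I$ at time $t$ do not disclose $x_i(t)$ when $|\mathcal I|\le p_i$, and determine $x_i(t)$ when $|\mathcal I|>p_i$.
\end{definition}

\subsection{Problem of privacy-preserving consensus}

\begin{problem}[\cite{zod21}]\label{prob}
Given $p\in\mathbb N^N$, find a distributed algorithm of exact privacy degree $p$ under which all $x_i(t)$ tend to one limit $x_\infty$, which is a nonconstant function of the initial states.
\end{problem}

The case $x_\infty=\frac1N\sum_jx_j(0)$ is called \textit{average consensus}.

\section{Algorithms and Main Results}\label{sec:alg}

The protocol in this section is that of \cite{zod21}. We work throughout under the following assumption.

\begin{assumption}\label{ass}
The graph $\mathcal G$ is connected, the keys $s_1,\dots,s_M$ are distinct positive integers, and $p_i<M$ for every $i$.
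\end{assumption}

These conditions are also used in \cite{zod21}, although its theorem statements do not repeat them. Connectivity is invoked in its proofs, and the other two conditions make the interpolation and the least-squares step well defined.

\subsection{Encoding functions}

Agent $i$ holds the polynomial
\[
f_i(\theta,t)=x_i(t)+\sum_{m=1}^{p_i}a_{im}(t)\,\theta^m .
\]
Its initial coefficients are arbitrary and are regarded as fixed. Its share on channel $k$ is $r_i^k(t)=f_i(s_k,t)$, and $r_i(t)\in\mathbb R^M$ is the vector of its shares. With $v_m=(s_1^m,\dots,s_M^m)$, we have
\begin{equation}\label{eq:shares}
r_i(t)=x_i(t)v_0+\sum_{m=1}^{p_i}a_{im}(t)v_m,\quad x_i(t)=\Lambda r_i(t).
\end{equation}
Thus $r_i(t)$ lies in $W_i=\operatorname{span}\{v_0,\dots,v_{p_i}\}$. Let $P_i$ be the orthogonal projection of $\mathbb R^M$ onto $W_i$.

\subsection{Channel selection}

Each round $t$ begins with a \textit{handshake}, run with fresh randomness, that gives every edge a channel $c_{ij}(t)=c_{ji}(t)\in[M]$. All edges start unassigned. Each agent repeats two steps until its own edges are assigned.
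\begin{enumerate}
\item It calls the lowest-numbered neighbor joined to it by an unassigned edge, and waits for that neighbor to call back.
\item The two agents draw a channel for their edge, uniformly among those not yet used at either endpoint.
\end{enumerate}

\begin{lemma}\label{lem:handshake}
If $M\ge2d_{\max}-1$, the handshake terminates, and adjacent edges receive different channels. Each $c_{ij}(t)$ is uniform on $[M]$ and independent of the earlier rounds.
\end{lemma}

\begin{proof}
While edges remain, the lowest-numbered unfinished agent is called back by the neighbor it calls, so there is no deadlock. An edge is adjacent to at most $2d_{\max}-2<M$ others, so a channel is always available. Agents treat one edge at a time, so Step~2 gives adjacent edges different channels. The rule is invariant under permutations of the channel labels and uses fresh randomness, which gives the last claim.
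\end{proof}

\subsection{Synchronization update law}

The endpoints of each edge exchange their shares on its channel. With a step size $\gamma$, agent $i$ then computes
\begin{subequations}\label{eq:update}
\begin{align}
\widetilde r_i^{\,k}(t+1)&=r_i^k(t)+\gamma\!\!\sum_{\substack{j\in\mathcal N_i\\ c_{ij}(t)=k}}\!\!\big(r_j^k(t)-r_i^k(t)\big),\label{eq:mix}\\
r_i(t+1)&=P_i\,\widetilde r_i(t+1),\label{eq:project}
\end{align}
\end{subequations}
where $k$ ranges over $[M]$. It reads its new state and coefficients from \eqref{eq:shares}. This is \cite[Eq.~(9)]{zod21}, because $P_i=\Phi_i(\Phi_i^T\Phi_i)^{-1}\Phi_i^T$ for the Vandermonde matrix $\Phi_i=[v_0,\dots,v_{p_i}]$.

\begin{lemma}\label{lem:privacy}
If $M\ge2d_{\max}-1$, the protocol has exact privacy degree $p$.
\end{lemma}

\begin{proof}
This is Shamir's argument. By Lemma~\ref{lem:handshake}, the neighbors in $\mathcal I$ receive the shares of $i$ on a set $K$ of exactly $|\mathcal I|$ channels. If $|K|>p_i$, then \eqref{eq:lagrange} recovers $x_i(t)$. Otherwise $h(\theta)=\prod_{k\in K}(1-\theta/s_k)$ has degree at most $p_i$. For any real $\lambda$, adding $\lambda h$ to $f_i(\cdot,t)$ preserves these shares and shifts the state by $\lambda$.
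\end{proof}

\begin{remark}\label{rem:privacy}
The translation by $\lambda h$ matches the polynomials compatible with one candidate state bijectively to those compatible with another. All candidates therefore have equal weight under a flat weighting of the coefficients, which is how we read the words ``equally likely'' in \cite{zod21}. As there, the statement concerns one round. It does not assert secrecy of a whole transcript, or statistical independence under a probability law for the coefficients.
\end{remark}

Fix an agent $\ell$ of least privacy degree, and put $P=P_\ell$. The following are Theorems~6 and~7 of \cite{zod21}, with the limit in the second written out.

\begin{thm}[Common privacy degree]\label{thm:common}
Let Assumption~\ref{ass} hold, $\gamma\in(0,1)$, $M\ge2d_{\max}-1$ and $p_1=\dots=p_N$. Then the protocol has exact privacy degree $p$, and for every initial condition and every $i$,
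\[
\lim_{t\to\infty}x_i(t)=\frac1N\sum_{j=1}^Nx_j(0)\quad\text{almost surely.}
\]
\end{thm}

\begin{thm}[Different privacy degrees]\label{thm:different}
Let Assumption~\ref{ass} hold, $\gamma\in(0,1)$ and $M\ge2d_{\max}-1$. Then the protocol has exact privacy degree $p$, and for every initial condition all $x_i(t)$ converge almost surely to
\begin{equation}\label{eq:limit}
x_\infty=\frac1N\sum_{j=1}^N\Big(x_j(0)+\sum_{m=p_\ell+1}^{p_j}a_{jm}(0)\,\Lambda Pv_m\Big).
\end{equation}
\end{thm}

The limit \eqref{eq:limit} is the initial average plus an offset that does not involve the initial states. So in both cases the protocol solves Problem~\ref{prob} almost surely.

\section{Convergence Analysis}\label{sec:conv}

One proposition about the shares covers both cases.

\begin{prop}\label{prop:main}
Under the hypotheses of Theorem~\ref{thm:different}, every $r_i(t)$ converges almost surely to $r_\infty=\frac1NP\sum_jr_j(0)$.
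\end{prop}

\begin{proof}
Adjacent edges have different channels, so \eqref{eq:mix} acts on disjoint pairs of shares, one pair for each edge, and leaves the other shares alone. It replaces a pair $(u,w)$ by
\[
\big(u+\gamma(w-u),\ w+\gamma(u-w)\big).
\]
This preserves $u+w$ and lowers $u^2+w^2$ by $\kappa(u-w)^2$, where $\kappa=2\gamma(1-\gamma)>0$.

\textit{Step 1: the differences vanish.}
Let $V(t)=\sum_i\|r_i(t)\|^2$, and let $\Delta_{ij}(t)$ be the entry of $r_i(t)-r_j(t)$ on channel $c_{ij}(t)$. The projections \eqref{eq:project} do not increase norms, so
\begin{equation}\label{eq:drop}
\kappa\sum_{\{i,j\}\in\mathcal E}\Delta_{ij}(t)^2\le V(t)-V(t+1).
\end{equation}
Summing over $t$ gives $\sum_t\Delta_{ij}(t)^2\le V(0)/\kappa$ for each edge. By Lemma~\ref{lem:handshake}, $c_{ij}(t)$ is uniform and independent of $r_i(t)-r_j(t)$. Hence
\[
\mathbb E\sum_{t}\|r_i(t)-r_j(t)\|^2=M\,\mathbb E\sum_{t}\Delta_{ij}(t)^2<\infty .
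\]
The series on the left is therefore finite almost surely, and its terms tend to zero. Since $\mathcal G$ is connected, almost surely $r_i(t)-r_j(t)\to0$ for all $i,j\in\mathcal V$.

\textit{Step 2: agent $\ell$ determines the limit.}
Since $W_\ell\subset W_j$, we have $P_jP=P$, and transposing gives $PP_j=P$. As \eqref{eq:mix} preserves the sum on each channel,
\[
P\sum_jr_j(t+1)=P\sum_j\widetilde r_j(t+1)=P\sum_jr_j(t).
\]
So this vector equals $Nr_\infty$ at all times. Because $r_\ell(t)=Pr_\ell(t)$, we obtain
\[
r_\ell(t)-r_\infty=\frac1NP\sum_j\big(r_\ell(t)-r_j(t)\big).
\]
By Step~1, almost surely $r_\ell(t)\to r_\infty$, and then $r_i(t)\to r_\infty$ for every $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:common} and~\ref{thm:different}}]
Lemma~\ref{lem:privacy} gives the privacy claim. By Proposition~\ref{prop:main}, $x_i(t)=\Lambda r_i(t)$ tends almost surely to $\frac1N\sum_j\Lambda Pr_j(0)$. Expand $r_j(0)$ by \eqref{eq:shares}. For $m\le p_\ell$ we have $\Lambda Pv_m=\Lambda v_m$, which is $1$ if $m=0$ and $0$ otherwise. This yields \eqref{eq:limit}. If all degrees are equal, the inner sums in \eqref{eq:limit} are empty.
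\end{proof}

\begin{remark}\label{rem:gap}
For different degrees, \cite[Sec.~V-B]{zod21} splits the error into orthogonal parts $z_s+z_{s_c}$. It bounds the expected squared error after one round by $\bar c\,\|z_s\|^2+\|z_{s_c}\|^2$ with $\bar c<1$, and infers a strict contraction. That bound alone gives no decrease when $z_s=0\ne z_{s_c}$, so a further argument is needed there. Step~2 above uses the relevant fact directly: the shares of agent $\ell$ always lie in the smallest of the spaces $W_i$.
\end{remark}

\begin{remark}\label{rem:rate}
The theorems assert no rate, but the same two facts provide one. Put $e_i=r_i-r_\infty$, $U=\sum_i\|e_i\|^2$ and $D=\sum_{\{i,j\}\in\mathcal E}\|e_i-e_j\|^2$. Since $r_\infty$ lies in every $W_i$, the $e_i$ also obey \eqref{eq:update}. Then \eqref{eq:drop} gives
\[
\mathbb E\,U(t+1)\le\mathbb E\,U(t)-\frac{\kappa}{M}\,\mathbb E\,D(t).
\]
By Step~2, $\sum_ie_i$ is orthogonal to $W_\ell$, which contains $e_\ell$. Therefore
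\[
U\le U+N\|e_\ell\|^2=\sum_i\|e_i-e_\ell\|^2\le N^2D,
\]
where the last inequality is Cauchy--Schwarz along a path from each $i$ to $\ell$. It follows that
\[
\mathbb E\,U(t)\le\Big(1-\frac{2\gamma(1-\gamma)}{MN^2}\Big)^tU(0).
\]
For a common degree, $\sum_ie_i=0$. Then $D\ge\lambda_2U$, where $\lambda_2$ is the second smallest Laplacian eigenvalue of $\mathcal G$, and we recover the factor $1-\kappa\lambda_2/M$ of \cite[Sec.~V-A]{zod21}.
\end{remark}

\section{Numerical Example}\label{sec:ex}

Take two agents joined by an edge, with keys $(1,2)$, degrees $p=(0,1)$ and $\gamma=\frac12$. Then $P=P_1$ replaces both entries of a vector by their mean, and $P_2$ is the identity. Start from $f_1=0$ and $f_2=4\theta$, so that $r_1=(0,0)$ and $r_2=(4,8)$.

Suppose channel $2$ is drawn. The exchange produces $(0,4)$ and $(4,4)$, and the projections produce $(2,2)$ and $(4,4)$. The value of $V$ falls from $80$ to $48$ and then to $40$. The sum $r_1+r_2$ moves from $(4,8)$ to $(6,6)$, while its image under $P$ stays at $(6,6)$. Hence $x_\infty=3$, although both initial states are $0$. The offset in \eqref{eq:limit} can thus be nonzero.

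\section{Conclusion and Future Work}\label{sec:concl}

Both consensus theorems of \cite{zod21} follow from a decreasing sum of squares and a conserved projection of the average. The convergence of the shares uses only that one of the subspaces $W_i$ is contained in all the others, so the argument applies to other linear encodings with this property. A question not addressed here is how much a coalition can learn by combining messages from several rounds.

\begin{thebibliography}{9}

\bibitem{shamir}
A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, pp.~612--613, 1979.

\bibitem{zod20}
S.~Zhang, T.~Ohlson Timoudas, and M.~A. Dahleh, ``Consensus with preserved privacy against neighbor collusion,'' arXiv:2011.09646, 2020.

\bibitem{zod21}
S.~Zhang, T.~Ohlson Timoudas, and M.~Dahleh, ``Network consensus with privacy: A secret sharing method,'' arXiv:2103.03432, 2021.

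\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2508--2530, 2006.

\bibitem{noot}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, pp.~2506--2517, 2009.

\bibitem{nop}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~922--938, 2010. arXiv:0802.3922.

\bibitem{sah}
G.~Shi, B.~D.~O. Anderson, and U.~Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp.~2659--2674, 2017. arXiv:1510.05176.

\bibitem{yi}
P.~Yi, J.~Lei, Y.~Hong, J.~Chen, and G.~Shi, ``Distributed linear equations over random networks,'' arXiv:2008.09795, 2020.

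\bibitem{ekn}
L.~Elsner, I.~Koltracht, and M.~Neumann, ``On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data,'' \emph{Linear Algebra Appl.}, vol.~130, pp.~65--82, 1990.

\end{thebibliography}

\end{document}
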